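# ANY CORRELATION, ONE FORMULA: NEAR-TIGHT PRIVACY AMPLIFICATION FOR GAUSSIAN NOISE UNDER POISSON SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlating gradient noise across rounds reduces its effect on training, and random minibatches reduce how much noise is needed. Their combination is understood mainly numerically, and for nonnegative strategy matrices. We give a two-sided answer for every nonsingular Gaussian noise covariance. Let the Poisson sampling rate be $q\le1/2$, and let $0<\delta\le\varepsilon\le1$ with $\delta$ below an absolute constant. After discarding $O(\delta/q)$ rounds, $(\varepsilon,\delta)$-differential privacy against an adaptive server is governed by one explicit convex function of the inverse covariance. Our necessary and sufficient conditions differ by a factor $O(\Lambda)$ in noise variance, where $\Lambda=1+\ln(\varepsilon/\delta)$. For membership advantage they match up to absolute constants. When $\delta$ is below a small constant times $q$, one convex program then gives near-optimal streaming noise for every linear workload. In sufficiently high dimension, no private mechanism that sees only minibatch sums, Gaussian or not, improves its worst-case squared error by more than $O(\Lambda)$. The converse rests on a convexity lemma: if a random shift of a Gaussian is hard to detect, then halving it and deleting a small part of its prior leaves a likelihood ratio with bounded second moment.

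## 1 INTRODUCTION

A server in federated learning sees every update that a client sends. Noise that hides one gradient must therefore also withstand comparisons between rounds. This matters most for defenses whose noise is designed to cancel, since the cancellation is available to the attacker as well as the optimizer.

TIDE (Anonymous, 2027) is a recent example. Its perturbations telescope, and its stationarity floor is $O(\eta^2)$ in the learning rate, against $O(\eta)$ for DPSGD. Its authors compute the multi-round privacy loss for a fixed participation pattern and leave accounting under Poisson sampling open. Behind this lies a broader question. *Which temporal correlations are private under random sampling, and which of them does the least damage?*

Without sampling, the answer is classical. Privacy is determined by a sensitivity, and optimizing the covariance subject to it is nearly optimal among all mechanisms (Nikolov et al., 2013; Edmonds et al., 2020). With sampling, the transcript is a mixture over $2^T$ participation patterns, and the server can adapt its queries to what it has seen.

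In this paper, we find the quantity that replaces sensitivity. Let $G$ be the inverse of the $T\times T$ temporal noise covariance. Define its *overlap energy* by

$$\mathcal E(G)=F(G)+\sum_{i,j}(\cosh G_{ij}-1),\qquad F(G)=\max_{\|u_1\|,\dots,\|u_T\|\le1}\ \sum_{i,j}G_{ij}\langle u_i,u_j\rangle, \tag{1}$$

where the $u_i$ range over $\mathbb R^T$. Up to the factors below, the defense is private when $q^2\mathcal E(G)\le\varepsilon^2$, and only then.

Our contributions, for $q\le1/2$ and $0<\delta\le\varepsilon\le1$, are as follows.

- **A privacy criterion for every covariance.** The criterion allows adaptive servers and correlations of either sign. It is tight up to $O(\Lambda)$ in variance and $O(\delta/q)$ discarded rounds, with the converse requiring $\delta$ below an absolute constant (Theorem 4.2). For membership advantage it is tight up to constants (Corollary 4.3).
- **Near-optimal noise for every workload.** For $\delta$ below a small constant times $q$, a convex program is within $O(\Lambda)$ of the best mechanism that sees only minibatch sums, in sufficiently high dimension (Theorem 4.5).
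- **The privacy cost of TIDE.** For such $\delta$, fixed smoothing parameter and $qT\ge1$, TIDE's aggregated update needs variance $\Theta(\Lambda q^2T^3/\varepsilon^2)$ (Section 5).

## 2 RELATED WORK

**Correlated Noise.** Tree aggregation and matrix factorization correlate noise to reduce its cumulative effect (Kairouz et al., 2021; Denisov et al., 2022; Fichtenberger et al., 2023). Orvieto et al. (2022) study first-difference noise. Koloskova et al. (2023) analyze gradient descent under general linear correlations. The general optimality theorem of Edmonds et al. (2020) does not use sampling, and it also loses a factor $\log(1/\delta)$ in variance. Our reduction to data-independent noise adapts an idea of Bhaskara et al. (2012).

**Amplification by Sampling.** For independent noise, Abadi et al. (2016) give the moments accountant, Bu et al. (2020) a central limit theorem, and Ertan and van Dijk (2026) a noise floor. For correlated noise, Choquette-Choo et al. (2023; 2024) use banded matrices and conditional composition. Later accountants change the sampling scheme (Choquette-Choo et al., 2025; Dong and Ganesh, 2026; Schuchardt and Kalinin, 2026). Choquette-Choo et al. (2025) name two remaining obstacles: the $2^T$ modes of the Poisson mixture, and the loss from replacing a strategy matrix by its entrywise absolute value. We remove both for Poisson sampling, up to the stated factors. Numerical accountants remain more precise where they apply.

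**Second Moments.** Conditioning a prior and then bounding a second moment is a standard way to prove that detection is impossible (e.g., Perry et al., 2018). We need the reverse implication. The closest result we know is due to Shamov (2016): absolute continuity of a random Gaussian shift makes its overlap kernel square integrable, after an equivalent change of prior. Lemma A.3 gives a quantitative exponential moment.

## 3 THREAT MODEL AND DESIRED DEFENSE PROPERTIES

### 3.1 The Multi-Round Attacker

In round $t\in[T]$, the server chooses a map $g_t$ from records to the unit ball of $\mathbb R^d$, such as the clipped gradient at the current model. The choice may depend on its own randomness and on all earlier releases. Each record joins the minibatch independently with probability $q$. Let $x_t$ be the sum of $g_t$ over the minibatch. Minibatches and their sizes are secret.

The *Gaussian defense with precision* $G\succ0$ releases $y_t=x_t+n_t$. The $d$ columns of the noise matrix $n\in\mathbb R^{T\times d}$ are independent $\mathcal N(0,G^{-1})$ vectors.

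### 3.2 Desired Properties

#### 3.2.1 Accuracy Condition

A workload is a matrix $A\in\mathbb R^{k\times T}$, and the goal is to estimate $Ax$. Prefix sums, momentum and learning-rate schedules all have this form. A *sum-only mechanism* is any randomized map $\mathcal M:\mathbb R^{T\times d}\to\mathbb R^{k\times d}$ applied to the minibatch sums. It may be nonlinear and may see all rounds at once. Its error is

$$\operatorname{err}(\mathcal M)=\sup_x\max_{j\le k}\ \tfrac1d\,\mathbb E\|(\mathcal M(x)-Ax)_j\|^2 .$$

The Gaussian defense with estimate $Ay$ has error $\operatorname{err}_A(G)=\max_j(AG^{-1}A^\top)_{jj}$.

#### 3.2.2 Safety Condition

Two laws are $(\varepsilon,\delta)$-*close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A defense is $(\varepsilon,\delta)$-DP if adding one record to any dataset gives close transcripts, for every server. Datasets may have any size. The *membership advantage* $\operatorname{Adv}(G)$ is the supremum of the total variation (TV) distance between two such transcripts. For sum-only mechanisms we require privacy only against queries fixed in advance.

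## 4 CALIBRATING NOISE TO OVERLAP ENERGY

### 4.1 The Mechanism

After whitening the noise, a participation in round $i$ leaves a trace $c_i$, with $\langle c_i,c_j\rangle=G_{ij}$. The term $F(G)$ is the squared sensitivity under full participation. The second term of (1) measures the overlap of two independently sampled participations. The expected sensitivity used as a diagnostic for TIDE instead pairs a participation pattern with itself, which weights the diagonal of $G$ by $q$ rather than $q^2$.

**Algorithm 1** Noise calibrated to overlap energy

**Require:** workload $A$, rate $q$, privacy parameters $\varepsilon,\delta$

1. Minimize $\operatorname{err}_A(G)$ over $G\succ0$ subject to $q^2\mathcal E(G)\le\varepsilon^2$, to within a factor of two.
2. Factor $C_0\Lambda G^{-1}=MM^\top$ with $M$ lower triangular and $C_0$ as below.
3. In round $t$, draw $Z_t\sim\mathcal N(0,\mathrm{Id}_d)$ and release $x_t+\sum_{j\le t}M_{tj}Z_j$.

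On positive semidefinite matrices, $\mathcal E$ has three useful properties (Lemma A.1).

**1. Convexity.** The function $\mathcal E$ is convex, and $\mathcal E(aG)\le a\mathcal E(G)$ for $a\in[0,1]$. Thus Step 1 is a convex program.

**2. Monotonicity.** If $G\preceq G'$, then $F(G)\le F(G')$ and $\sum G_{ij}^m\le\sum (G'_{ij})^m$ for even $m$. Hence $\mathcal E(G)\le\mathcal E(G')$.

**3. Small traces.** If every $G_{ii}\le1$, then $\mathcal E(G)\le2F(G)$.

### 4.2 Theoretical Analysis

For $I\subseteq[T]$, let $G_I$ be $G$ with the rows and columns outside $I$ set to zero. The symbol $C_0$ denotes a sufficiently large absolute constant.

**Assumption 4.1.** Throughout, $0<q\le1/2$, $0<\delta\le\varepsilon\le1$, and $\Lambda=1+\ln(\varepsilon/\delta)$.

#### 4.2.1 Safety

**Theorem 4.2 (Privacy of Every Gaussian Defense).** *Let $G\succ0$.*

*(a) Suppose that some $I\subseteq[T]$ satisfies*
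$$q|I^c|\le\delta/6,\qquad q^2\mathcal E(C_0\Lambda G_I)\le\varepsilon^2 .$$
*Then the defense is $(\varepsilon,\delta)$-DP against adaptive servers, in every dimension.*

*(b) Suppose that $\delta\le1/C_0$ and the defense is $(\varepsilon,\delta)$-DP, even if only for scalar queries fixed in advance. Then some $I\subseteq[T]$ satisfies*
$$q|I^c|\le C_0\delta,\qquad q^2\mathcal E(G_I/C_0)\le\varepsilon^2,\qquad q^2F(G_I)\le C_0\varepsilon^2/\Lambda .$$

The proofs are in Appendices A.2 and A.3. Discarding rounds is unavoidable, since $\lfloor\delta/q\rfloor$ rounds can be released without noise at a cost of $\delta$. If $\delta<q/C_0$, both parts force $I=[T]$.

**Corollary 4.3 (Membership Advantage).** *Let $\Psi(G)=\min_I\{q|I^c|+q\sqrt{\mathcal E(G_I)}\}$. Then*
$$\frac{\min\{1,\Psi(G/C_0)\}}{C_0+1}\le\operatorname{Adv}(G)\le18\,\Psi(C_0G).$$

The lower bound uses only nonadaptive scalar queries. Adaptivity and dimension are therefore worth at most constant factors in noise and advantage.

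**Corollary 4.4 (Tightness in All Parameters).** *Let $\delta<q/C_0$ and $G=G^0/\sigma^2$, where $\max_iG^0_{ii}\le q^2F(G^0)/\varepsilon^2$. The least variance giving $(\varepsilon,\delta)$-DP is $\sigma^2=\Theta(\Lambda q^2F(G^0)/\varepsilon^2)$.*

#### 4.2.2 Accuracy

Define
$$V(A;\varepsilon,\delta)=\inf\{\operatorname{err}_A(G):\ G\succ0,\ q|I^c|\le\delta,\ q^2\mathcal E(G_I)\le\varepsilon^2\text{ for some }I\}.$$

**Theorem 4.5 (Near-Optimality for Every Workload).** *Let $A\in\mathbb R^{k\times T}$ and $\delta\le1/C_0$.*

*(a) In every dimension, adaptively $(\varepsilon,\delta)$-DP Gaussian defenses attain error arbitrarily close to $C_0\Lambda V(A;\varepsilon,\delta/6)$.*

*(b) There is $d_0=d_0(k,\delta)$ such that, for $d\ge d_0$, every $(\varepsilon,\delta)$-DP sum-only mechanism has error at least $V(A;\varepsilon,C_0\delta)/C_0$.*

*In particular, if $\delta<q/C_0$ and $d\ge d_0$, Algorithm 1 is within a factor $2C_0^2\Lambda$ of every private sum-only mechanism.*

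The proof is in Appendix A.4. To interpret the optimum, let $V_{\rm full}(A)$ be the infimum of $\operatorname{err}_A(G)$ subject to $F(G)\le1$. Let $V_{\rm one}(A)$ be the infimum subject to $\max_iG_{ii}\le1$. These are the unamplified costs of full participation and of one participation.

**Corollary 4.6 (The Two Costs Add).** *For every workload,*
$$\max\Big\{\frac{q^2}{\varepsilon^2}V_{\rm full},\ \frac{V_{\rm one}}{\ln(2+2\varepsilon^2/q^2)}\Big\}\le V(A;\varepsilon,0)\le\frac{2q^2}{\varepsilon^2}V_{\rm full}+V_{\rm one}.$$

The first term is the cost of full-batch training with the same expected update. Only this term carries the factor $1/\varepsilon^2$. The corollaries are proved in Appendix A.5.

## 5 WORKED CASES

We assume $\delta<q/C_0$ in this section.

**DPSGD.** Here $G=\mathrm{Id}/\sigma^2$, and $q^2\mathcal E(G)$ is within a factor of two of $q^2T(e^{1/\sigma^2}-1)$. This is the squared parameter in the limit theorem of Bu et al. (2020). Theorem 4.2(b) requires $\sigma^2\ge1/(C_0\ln(1+2\varepsilon^2/(q^2T)))$. When $q^2T\ge\varepsilon^2$, Corollary 4.4 gives $\sigma^2=\Theta(\Lambda q^2T/\varepsilon^2)$.

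**TIDE.** Add TIDE's noise to the minibatch sums:
$$n_t=\xi_t+e_{t-1},\qquad e_t=\beta e_{t-1}-(1-\beta)\xi_t .$$
The $\xi_t$ are independent with variance $\sigma^2$. The warm start $e_0$ has variance $\kappa\sigma^2$, where $\kappa=(1-\beta)/(1+\beta)$.

**Corollary 5.1.** *Let $qT\ge1$ and $\beta\in[0,1)$. This defense is $(\varepsilon,\delta)$-DP if $\sigma^2\ge2C_0\Lambda q^2T^3/\varepsilon^2$, and only if $\sigma^2\ge(1-\beta)^2\Lambda q^2T^3/(16C_0\varepsilon^2)$.*

For fixed $\beta$ and $q^2T\ge\varepsilon^2$, TIDE thus needs $\Theta(T^2)$ times the variance of DPSGD.

**Cancellation at Equal Privacy.** Cancelling noise does help when it is added on top of the white noise that full-batch training already needs.

**Corollary 5.2.** *Let $L$ be an $l$-smooth average of $n$ losses whose gradients have norm at most one. Let $\Delta=L(w_1)-\inf L<\infty$, $B=qn$ and $0<\eta\le1/(2l)$. There is an $(\varepsilon,\delta)$-DP Gaussian defense for which $w_{t+1}=w_t-\eta y_t/B$ satisfies*
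$$\frac1T\sum_t\mathbb E\|\nabla L(w_t)\|^2\le\frac{4\Delta}{\eta T}+2l\eta\Big(\frac1B+\frac{2C_0\Lambda dT}{n^2\varepsilon^2}\Big)+\frac{2C_0\Lambda\, l^2\eta^2d(1+\ln T)^2}{B^2}.$$

The privacy term of order $\eta$ does not depend on the batch size. The extra noise required by small batches enters only at order $\eta^2$.

## 6 CONCLUSION

Under Poisson sampling, overlap energy plays the role that sensitivity plays without it. Several limits remain. We have not removed the factor $\Lambda$ in general, optimized the constants, or treated $\varepsilon>1$. The lower bound for non-Gaussian mechanisms needs high dimension and does not cover mechanisms that inspect individual gradients.

## REFERENCES

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- Anonymous. More noise, less damage: Enhanced noise injection against gradient-inversion in federated learning. Submitted to *ICLR*, 2027.
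- A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.
- Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.
- C. Choquette-Choo et al. (Amplified) banded matrix factorization: A unified approach to private training. *NeurIPS*, 2023.
- C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. *ICLR*, 2024.
- C. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, A. Thakurta. Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266, 2025.
- S. Denisov et al. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.
- P. Diaconis, M. Eaton, S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.*, 1992.
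- A. Dong, A. Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338, 2026.
- A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.
- H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.
- P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.
- A. Koloskova et al. Gradient descent with linearly correlated noise. *NeurIPS*, 2023.
- Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.
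- A. Orvieto et al. Anticorrelated noise injection for improved generalization. *ICML*, 2022.
- A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I. *Ann. Statist.*, 2018.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- J. Schuchardt, N. Kalinin. Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636, 2026.
- J. Seidler. Exponential estimates for stochastic convolutions in 2-smooth Banach spaces. *Electron. J. Probab.*, 2010.
- A. Shamov. On Gaussian multiplicative chaos. *J. Funct. Anal.*, 2016.

## A COMPLETE PROOFS

The letters $C,c$ denote positive absolute constants that may change between lines. The constant $C_0$ is chosen last. We use four published facts.

- **(F1)** A Hilbert-valued Itô integral satisfies $\|\int Y\,dW\|_p\le b_0\sqrt p\,\|(\int\|Y\|_{HS}^2)^{1/2}\|_p$ for $p\ge2$, with $b_0$ absolute (see Seidler, 2010).
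- **(F2)** For convex $K$ and Gaussian $Z$, the function $x\mapsto\mathbb P(Z+x\in K)$ is log-concave (Prékopa, 1973).
- **(F3)** For $G\succeq0$, $F(G)\le\frac\pi2\max_{s\in\{\pm1\}^T}s^\top Gs$ (Nesterov, 1998).
- **(F4)** A fixed-size corner of a Haar orthogonal $d\times d$ matrix, multiplied by $\sqrt d$, converges in TV to a standard Gaussian matrix as $d\to\infty$ (Diaconis et al., 1992).

### A.1 Preliminary Lemmas

**Lemma A.1.** *Properties 1–3 of Section 4.1 hold.*

*Proof.* The function $F$ is a maximum of linear functions, $\cosh$ is convex, and $\mathcal E(0)=0$. This gives Property 1.

The function $F$ is monotone because Gram matrices are positive semidefinite. By the Schur product theorem, $0\preceq G\preceq G'$ implies the same ordering for their entrywise $m$th powers. Evaluating at the all-ones vector gives Property 2.

For Property 3, write $G_{ij}=\langle c_i,c_j\rangle$ with $\|c_i\|\le1$. Since $\cosh x-1\le x^2$ on $[-1,1]$, the second term of (1) is at most $\sum G_{ij}\langle c_i,c_j\rangle\le F(G)$. ∎

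**Lemma A.2 (Iterated integrals with adaptive kernels).** *Let $W$ be a Brownian motion in $\mathbb R^d$ and $\mathcal H$ a separable Hilbert space. Let $f(\tau_1,\dots,\tau_m)\in\mathcal H\otimes(\mathbb R^d)^{\otimes m}$ be a bounded random kernel on $0<\tau_1<\dots<\tau_m\le T$ that is predictable at its earliest time $\tau_1$. Suppose that its $L^2$ norm on this simplex is almost surely at most $R$. Then its iterated Itô integral satisfies $\|J_mf\|_p\le(b_0\sqrt p)^mR$ for $p\ge2$.*

*Proof.* The case $m=1$ is (F1). For $m>1$, write $J_mf=\int Y(\tau)\,dW(\tau)$, where $Y(\tau)$ integrates $f(\cdot,\tau)$ over $\tau_1<\dots<\tau_{m-1}<\tau$. By (F1), it suffices to bound the $p$th moment of the norm of $Y$ in $\mathcal H'=L^2([0,T];\mathcal H\otimes\mathbb R^d)$.

As an element of $\mathcal H'$, $Y$ is an $(m-1)$-fold integral. Its kernel is $(\tau_1,\dots,\tau_{m-1})\mapsto f(\tau_1,\dots,\tau_{m-1},\cdot)$, extended by zero off the simplex. This kernel is predictable at $\tau_1$ and has the same norm as $f$. Induction finishes the proof. ∎

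**Lemma A.3 (Converse to the second moment method).** *Let $Z$ be standard Gaussian and let $X$ be an independent, finitely supported vector. Let $a>0$ and $b\ge0$, and suppose that*
$$\mathbb P(Z+X\notin K)\le a\,\mathbb P(Z\notin K)+b\quad\text{for every closed convex }K. \tag{2}$$
*For every $\gamma>0$ there is a set $\mathcal G$ with $\mathbb P(X\notin\mathcal G)\le2(b+\gamma)$ such that, for an independent copy $X'$,*
$$\mathbb E\big[e^{\langle X,X'\rangle/4}\mathbf 1\{X,X'\in\mathcal G\}\big]\le2a/\gamma .$$
*Consequently $\|\mathbb E[X^{\otimes m}\mathbf 1\{X\in\mathcal G\}]\|^2\le(2a/\gamma)4^mm!$ for every $m$.*

*Proof.* The function $f(y)=\mathbb E\exp(\langle X,y\rangle/2-\|X\|^2/8)$ is convex, and $\mathbb Ef(Z)=1$. Let $K=\{f\le a/\gamma\}$. Markov's inequality and (2) give $\mathbb P(Z+X\notin K)\le\gamma+b$.

Let $\mathcal G=\{x:\mathbb P(Z+x\in K)\ge1/2\}$. Then $\mathbb P(X\notin\mathcal G)\le2(\gamma+b)$, and $\mathcal G$ is convex by (F2). Completing the square gives
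$$\frac a\gamma\ge\mathbb E[f(Z)^2\mathbf 1_K(Z)]=\mathbb E\Big[e^{\langle X,X'\rangle/4}\ \mathbb P\Big(Z+\frac{X+X'}2\in K\,\Big|\,X,X'\Big)\Big].$$
If $X,X'\in\mathcal G$, their midpoint lies in $\mathcal G$, so the inner probability is at least $1/2$. This proves the first bound. Its left side equals $\sum_m\|\mathbb E[X^{\otimes m}\mathbf 1\{X\in\mathcal G\}]\|^2/(4^mm!)$, which gives the second. ∎

**Lemma A.4 (From sampled sums to single rounds).** *Let $X=\sum_{\ell\le r}\sum_{t\le T}S_{\ell t}s_{\ell t}c_t$, with independent $S_{\ell t}\sim\mathrm{Bern}(q)$ and uniform signs $s_{\ell t}$. Put $\lambda=rq$. Suppose that (2) holds with $a=e^2$ and $b\le10^{-3}$. Then some $I\subseteq[T]$ satisfies $\lambda|I^c|\le128b$ and*
$$\lambda^2\sum_{i,j\in I}\langle c_i,c_j\rangle^m\le C\,8^mm!\qquad\text{for all even }m\ge2. \tag{3}$$

*Proof.* Write $\tau_m(R)=\sum_{t\in R}c_t^{\otimes m}$. The left side of (3) is $\lambda^2\|\tau_m(I)\|^2$.

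**Step 1 (a set containing most rounds).** Apply Lemma A.3 with $\gamma=10^{-3}$. Call the array $S$ *regular* if $\mathbb P(X\notin\mathcal G\mid S)\le1/24$. It is irregular with probability at most $0.096<1/8$.

Let $\nu_t=\sum_\ell S_{\ell t}$ and $D=\{t:\mathbb E[\nu_t\mathbf 1_{\rm reg}]<\lambda/2\}$. The count $\nu_D=\sum_{t\in D}\nu_t$ is binomial with mean $\mu=\lambda|D|$. By Cauchy–Schwarz,
$$\mu/2\le\mathbb E[\nu_D\mathbf 1_{\rm irreg}]\le\sqrt{(\mu^2+\mu)/8}.$$
Hence $\lambda|D|\le1$.

**Step 2 (the bound outside $D$).** Fix a vector $v$ and a regular $S$. The sign sum $\langle X,v\rangle$ has fourth moment at most three times its squared variance. By Paley–Zygmund, its square is at least $\frac12\sum_t\nu_t\langle c_t,v\rangle^2$ with probability at least $1/12$. This event and $X\in\mathcal G$ hold together with probability at least $1/24$.

For even $m\ge2$, we have $(\sum_t\nu_t\langle c_t,v\rangle^2)^{m/2}\ge\sum_t\nu_t\langle c_t,v\rangle^m$. Averaging over $S$ therefore gives
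$$\mathbb E[\langle X,v\rangle^m\mathbf 1\{X\in\mathcal G\}]\ge\frac{\lambda}{48}\,2^{-m/2}\sum_{t\notin D}\langle c_t,v\rangle^m .$$
Sum this over $v=c_j$ with $j\notin D$:
$$\big\langle\mathbb E[X^{\otimes m}\mathbf 1\{X\in\mathcal G\}],\ \tau_m(D^c)\big\rangle\ge\frac\lambda{48}\,2^{-m/2}\|\tau_m(D^c)\|^2 .$$
Cauchy–Schwarz and Lemma A.3 give $\lambda\|\tau_m(D^c)\|\le C\sqrt{8^mm!}$.

**Step 3 (halving the remainder).** Let $R$ satisfy $128b<\rho:=\lambda|R|\le1$, and let $X_R$ be the part of $X$ from rounds in $R$. The vectors $X_R\pm X_{R^c}$ both have the law of $X$, and their midpoint is $X_R$. For closed convex $K$, it follows that
$$\mathbb P(Z+X_R\notin K)\le2e^2\,\mathbb P(Z\notin K)+2b .$$

Since $1-q\ge4^{-q}$, the event that $R$ contains exactly one participation, with positive sign, has probability at least $\rho/8$. On that event $X_R=c_J$, with $J$ uniform in $R$. Thus $c_J$ satisfies (2) with parameters $16e^2/\rho$ and $16b/\rho\le1/8$.

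Lemma A.3 with $\gamma=1/8$ now gives $R'\subseteq R$ with
$$|R'|\ge|R|/2,\qquad\lambda^2\|\tau_m(R')\|^2\le256e^2\rho\,4^mm!.$$

**Step 4 (summation).** Start with $R=D$. Replace $R$ by $R\setminus R'$ until $\lambda|R|\le128b$, and let $I$ be the complement of the final $R$. The values of $\rho$ at least halve each time, so their square roots have bounded sum. The triangle inequality for $\tau_m$ gives (3). ∎

### A.2 Proof of Theorem 4.2(a)

Put $\Gamma=C_0\Lambda$, $\theta=\varepsilon/(2q)$ and $p=2+\ln(\varepsilon/\delta)\le2\Lambda$.

**Step 1 (isolating the record).** Condition on the server's randomness and on the sampling of all other records. Subtracting their contributions is a causal bijection of the transcript. The residual is
$$r_t=n_t+\mathbf 1\{t\in S\}\,g_t(r_{<t}),\qquad\|g_t\|\le1,$$
where $S$ is the added record's participation set. Without that record, $S=\emptyset$. Set $g_t=0$ outside $I$. This changes the law by at most $q|I^c|\le\delta/6$ in TV, which we account for in Step 3.

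**Step 2 (one participation).** For any functions $g_t=g_t(n_{<t})$ of norm at most one that vanish outside $I$, define
$$\ell_t=\exp\big(\langle g_t,(Gn)_t\rangle-\tfrac12G_{tt}\|g_t\|^2\big),\qquad H=\sum_t(\ell_t-1).$$
Adding $g_t(n_{<t})$ to row $t$ preserves Lebesgue measure. Hence $\ell_t$ is the likelihood ratio of one participation at time $t$ against pure noise. We claim that
$$\mathbb E(|H|-\theta)_+\le\theta e^{-p}. \tag{4}$$

Write $G=Q^\top Q$ with $Q$ lower triangular. Then $n=Q^{-1}Z$, where we may take $Z_j=W(j)-W(j-1)$ for a Brownian motion $W$. The vector $g_t$ is known at Brownian time $t-1$. The function $a_t(\tau)=Q_{\lceil\tau\rceil,t}\,g_t$ vanishes for $\tau\le t-1$, and $\ell_t$ is the stochastic exponential of $\int a_t\cdot dW$.

Expand this exponential in Wiener chaos, conditionally on time $t-1$, and sum over $t$. This gives
$$H=\sum_{m\ge1}J_mf_m,\qquad f_m(\tau_1,\dots,\tau_m)=\sum_ta_t(\tau_1)\otimes\dots\otimes a_t(\tau_m).$$
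Only terms with $t-1<\tau_1$ are nonzero, so $f_m$ is predictable at its earliest time. On every sample path,
$$\|f_m\|^2=\frac1{m!}\sum_{i,j\in I}\big(G_{ij}\langle g_i,g_j\rangle\big)^m\le(m+1)\Gamma^{-m}\mathcal E(\Gamma G_I)\le\Big(\frac2\Gamma\Big)^m\frac{\varepsilon^2}{q^2}.$$
For $m=1$, the first inequality is the definition of $F$. For even $m$, it follows from the series of $\cosh$. For odd $m\ge3$, apply $|x|^m\le(x^{m-1}+x^{m+1})/2$ to $x=\Gamma G_{ij}$.

Take $C_0\ge196b_0^2$. Lemma A.2 yields $\|H\|_p\le\frac\varepsilon q\sum_{m\ge1}7^{-m}\le\theta/e$. Since $(|H|-\theta)_+\le|H|^p/\theta^{p-1}$, inequality (4) follows.

**Step 3 (raising the rate from $0$ to $q$).** Fix an event for the residual, and let $h(S)$ be its probability given $S$. Let $\phi(u)=\mathbb Eh(S)$ when the added record is sampled at rate $u$. Differentiating the product measure (the Margulis–Russo formula) gives
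$$\phi'(u)=\frac1{1-u}\,\mathbb E\sum_t\big[h(S\cup\{t\})-h(S)\big].$$

For fixed $S$, subtract the participations in $S$ from the residual. This is again a causal bijection. It turns the law under $S$ into pure noise, and the law under $S\cup\{t\}$ into one adaptive participation, with query zero if $t\in S$.

The inner sum therefore equals $\mathbb E[H\mathbf 1_E]$, for an $H$ as in Step 2 and an event $E$ of probability $h(S)$. By (4),
$$|\phi'(u)|\le2\theta\big(\phi(u)+e^{-p}\big)\qquad(0\le u\le q).$$
Thus $\phi+e^{-p}$ changes by a factor of at most $e^\varepsilon$ on $[0,q]$. The laws at the two endpoints are $(\varepsilon,\delta/2)$-close, because $(e^\varepsilon-1)e^{-p}\le2\varepsilon e^{-p}\le\delta/2$. Restoring the rounds outside $I$ costs at most $e\delta/6<\delta/2$. Averaging over the conditioning of Step 1 completes the proof. ∎

### A.3 Proof of Theorem 4.2(b)

We allow a random, public covariance, which Appendix A.4 will need. Below, $S\in\{0,1\}^T$ has independent $\mathrm{Bern}(q)$ entries, and $\circ$ is the entrywise product.

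**Proposition A.5.** *Let $\Sigma\succ0$ be a random $k\times k$ matrix with finite mean $\bar\Sigma$. Let $U\mid\Sigma\sim\mathcal N(0,\Sigma)$, with $(\Sigma,U)$ independent of $S$. Let $\delta'\le\min\{3\varepsilon,10^{-5}\}$. Suppose that $(\Sigma,U+A(S\circ s))$ and $(\Sigma,U)$ are $(\varepsilon,\delta')$-close for every $s\in\{-1,0,1\}^T$. Then $\bar G=A^\top\bar\Sigma^{-1}A$ satisfies $q|I^c|\le C\delta'$ and $q^2\mathcal E(\bar G_I/C)\le\varepsilon^2$ for some $I$.*

*Proof.* Replace $\varepsilon$ by $\max\{\varepsilon,10^5\delta'\}\le1$. This increases it by at most a constant factor, which Property 1 absorbs at the end. We may thus assume $\delta'\le10^{-5}\varepsilon$.

**Step 1 (a group with random signs).** Put $r=\lceil1/\varepsilon\rceil$ and $\lambda=rq$. Closeness is preserved by averaging over $s$ and by adding an independent vector. Add $r$ independent copies of $A(S\circ s)$, with uniform signs, one at a time. Every event then has probability at most $e^2$ times its original probability, plus $e^2r\delta'$.

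Given $\Sigma$, whiten with $c_t=\Sigma^{-1/2}Ae_t$, where $e_t$ is the $t$th basis vector. The shift becomes the vector $X$ of Lemma A.4. Put
$$b(\Sigma)=\sup_E\,[\mathbb P(Z+X\in E\mid\Sigma)-e^2\,\mathbb P(Z\in E)].$$
Since $\Sigma$ is part of the output, the event may depend on it. Hence $\mathbb Eb(\Sigma)\le e^2r\delta'$, and $b(\Sigma)>10^{-3}$ with probability at most $1/4$. On that event, set $I(\Sigma)=\emptyset$. Otherwise, let $I(\Sigma)$ be the first set, in a fixed ordering, that satisfies Lemma A.4.

**Step 2 (averaging the covariance).** Let $\pi_t=\mathbb P(t\in I(\Sigma))$ and $I=\{t:\pi_t\ge1/2\}$. For each $t\notin I$, the event $\{t\notin I(\Sigma),\ b(\Sigma)\le10^{-3}\}$ has probability at least $1/4$. Therefore $\lambda|I^c|\le512\,\mathbb Eb(\Sigma)$, which gives $q|I^c|\le C\delta'$.

Let $P$ be diagonal, with entries $1/\pi_t$ on $I$ and zero elsewhere. For $x$ supported on $I$, we have $Ax=\mathbb E[A(\mathbf 1_{I(\Sigma)}\circ Px)]$. Joint convexity of $(y,\Sigma)\mapsto y^\top\Sigma^{-1}y$ gives
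$$\bar G_I\preceq P\ \mathbb E\big[(A^\top\Sigma^{-1}A)_{I(\Sigma)}\big]\,P .$$
The entries of $P$ are at most two, and $\lambda\ge q/\varepsilon$. Property 2, Jensen's inequality and (3) now yield
$$q^2\sum_{i,j\in I}\bar G_{ij}^m\le C\varepsilon^2\,32^mm!\qquad(m\ge2\text{ even}). \tag{5}$$
In particular, $q^2\sum_{i,j\in I}(\cosh(\bar G_{ij}/64)-1)\le C\varepsilon^2$.

**Step 3 (the term $F$).** Now put $c_t=\bar\Sigma^{-1/2}Ae_t$. Choose a unit vector $v$ maximizing $\sum_{t\in I}|\langle c_t,v\rangle|$. Take $s_t=\operatorname{sign}\langle c_t,v\rangle$ on $I$ and zero elsewhere. Then $U_0$ and $U_0+Y$ are $(\varepsilon,\delta')$-close, where
$$U_0=\langle v,\bar\Sigma^{-1/2}U\rangle,\qquad Y=\sum_{t\in I}S_t|\langle c_t,v\rangle|\ge0 .$$
The variable $U_0$ is a mixture of centered Gaussians and has variance one. Let $\mu=\mathbb EY$. By (F3), and by (5) with $m=2$,
$$q^2F(\bar G_I)\le\tfrac\pi2\mu^2,\qquad\operatorname{Var}Y\le q\|\bar G_I\|_{\rm op}\le q\|\bar G_I\|_{\rm Frob}\le C\varepsilon. \tag{6}$$

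Assume $\mu>0$. Testing at the threshold $\mu/2$ and using Chebyshev's inequality gives $1-C/\mu^2\le4e/\mu^2+\delta'$. Hence $\mu\le x_0$ for an absolute constant $x_0\ge2$.

The function $w\mapsto\mathbb P(0<U_0\le w)$ is increasing and concave on $[0,\infty)$, and is at least $3/8$ at $x_0$. Testing at the threshold zero therefore gives
$$\frac3{8x_0}\,\mathbb E\min\{Y,x_0\}\le\frac{e^\varepsilon-1}2+\delta'\le C\varepsilon .$$
For every $x>0$,
$$\min\{Y,x\}\ge Y-Y^2/(4x). \tag{7}$$
Since $\mathbb EY^2\le x_0\mu+C\varepsilon$, we obtain $\mu\le C\varepsilon$. Together with (5) and (6), this gives $q^2\mathcal E(\bar G_I/64)\le C\varepsilon^2$. Property 1 finishes the proof. ∎

**Completing Theorem 4.2(b).** Compare the empty dataset with one record whose scalar gradients are $s_t$. Proposition A.5, with $A=\mathrm{Id}$, $\Sigma=G^{-1}$ and $\delta'=\delta$, gives the first two conclusions.

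For the third, note that $U_0$ is now standard Gaussian and $\mathbb EY^2\le C\varepsilon$. Its tail function $\bar\Phi$ is convex on $[0,\infty)$, with $-\bar\Phi'(x)\ge x\bar\Phi(x)$. Hence
$$\bar\Phi(x)\big(1+x\,\mathbb E\min\{Y,x\}\big)\le\mathbb P(U_0+Y\ge x)\le e^\varepsilon\bar\Phi(x)+\delta .$$
At $x=\sqrt\Lambda$ we have $\bar\Phi(x)\ge ce^{-x^2}=c\delta/(e\varepsilon)$. Thus $x\,\mathbb E\min\{Y,x\}\le C\varepsilon$, and (7) gives $\mu\sqrt\Lambda\le C\varepsilon$. Now apply (6). ∎

### A.4 Proof of Theorem 4.5

For part (a), take a feasible $G$ and apply Theorem 4.2(a) to $G/(C_0\Lambda)$. For part (b), let $\mathcal M$ be private with finite error $v$, and fix $\zeta>0$.

**Step 1 (data-independent noise).** Draw $\xi\in\mathbb R^{T\times d}$ with independent $\mathcal N(0,R^2)$ entries. Take $n$ identical records whose vector in round $t$ is $\xi_t/(qn)$. These vectors lie in the unit ball with probability tending to one as $n\to\infty$. Their minibatch sums are $b_t=\xi_tm_t/(qn)$, with independent $m_t\sim\mathrm{Bin}(n,q)$.

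Add a record with vectors $s_tu$, where $\|u\|=1$. The input to $\mathcal M$ is then $x=b+(S\circ s)u^\top$. Let $W$ be an independent standard Gaussian matrix, and consider
$$\mathcal M(x)-A\xi+\zeta W=[\mathcal M(x)-Ax]+A(S\circ s)u^\top+A(b-\xi)+\zeta W .$$
For each $\xi$, this statistic is a post-processing of the output.

As $n\to\infty$, the term $A(b-\xi)$ tends to zero in probability. Because of $\zeta W$, dropping it changes the law by $o(1)$ in TV. Given $(m,S)$, the input $x$ is Gaussian, and its expected TV distance from the law of $\xi$ is at most $\sqrt T/R+o(1)$.

Define $N=\mathcal M(\xi)-A\xi+\zeta W$, independent of $S$. The statistic is then within $\sqrt T/R+o(1)$ in TV of $N+A(S\circ s)u^\top$. Without the added record, it is within $o(1)$ of $N$. Take $R=4\sqrt T/\delta$ and let $n\to\infty$. For every $s$ and $u$, the laws of $N+A(S\circ s)u^\top$ and $N$ are $(\varepsilon,2\delta)$-close.

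Let $\Sigma=NN^\top/d$, which is almost surely positive definite when $d\ge k$. Its mean $\bar\Sigma$ has diagonal entries at most $v+\zeta^2$.

**Step 2 (high dimension makes the noise Gaussian).** Choose a uniformly random orthonormal frame $u_0,\dots,u_h$ in $\mathbb R^d$, with $h\ge k$. Use $u=u_0$ and project onto the frame. The output becomes
$$(Nu_0+A(S\circ s),\ Nu_1,\dots,Nu_h).$$
The matrix $\Sigma^{-1/2}N/\sqrt d$ has orthonormal rows. By (F4), given $N$, we may replace the vectors $Nu_j$ by independent $U_j\sim\mathcal N(0,\Sigma)$. The TV cost depends only on $k,h,d$ and tends to zero as $d\to\infty$.

Of the last $h$ vectors, keep only $\hat\Sigma=\frac1h\sum_{j\ge1}U_jU_j^\top$. It is almost surely positive definite and has mean $\bar\Sigma$. Replace $U_0$ by a draw from $\mathcal N(0,\hat\Sigma)$. By linear invariance, this TV cost depends only on $k,h$, and it tends to zero as $h\to\infty$.

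Choose $h$ and then $d_0$ so that the two costs sum to at most $\delta/4$. The hypothesis of Proposition A.5 then holds for $\hat\Sigma$, with $\delta'=3\delta$.

**Step 3 (a feasible point).** The proposition gives $I$ with $q|I^c|\le3C\delta$ and $q^2\mathcal E(\bar G_I/C)\le\varepsilon^2$, where $\bar G=A^\top\bar\Sigma^{-1}A$. Let $G=\bar G/(2C)+\alpha\,\mathrm{Id}$. By convexity, $q^2\mathcal E(G_I)\le\varepsilon^2$ for small $\alpha>0$.

Every matrix $D$ satisfies $D(D^\top D+\alpha'\mathrm{Id})^{-1}D^\top\preceq\mathrm{Id}$ for $\alpha'>0$. Taking $D=\bar\Sigma^{-1/2}A$ gives $AG^{-1}A^\top\preceq2C\bar\Sigma$. Therefore $V(A;\varepsilon,C_0\delta)\le C_0(v+\zeta^2)$. Since $d_0$ does not depend on $\zeta$, we may let $\zeta\to0$. ∎

### A.5 Proofs of the Corollaries

**Corollary 4.3.** The defense is $(\alpha,\alpha)$-DP for $\alpha=\operatorname{Adv}(G)$. If $\alpha\le1/C_0$, Theorem 4.2(b) gives $\Psi(G/C_0)\le(C_0+1)\alpha$. Otherwise the lower bound is immediate.

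For the upper bound, put $\alpha=6\Psi(C_0G)$. We may assume $\alpha\le1$. Theorem 4.2(a) gives $(\alpha,\alpha)$-DP, so the advantage is at most $e^\alpha-1+\alpha\le3\alpha$. ∎

**Corollary 4.4.** If $\sigma^2\ge2C_0\Lambda q^2F(G^0)/\varepsilon^2$, then $C_0\Lambda G$ has diagonal at most one. Property 3 and Theorem 4.2(a) give privacy. Necessity is the last inequality of Theorem 4.2(b), with $I=[T]$. ∎

**Corollary 4.6.** A feasible $G$ has $F(G)\le\varepsilon^2/q^2$ and $G_{ii}\le\ln(2+2\varepsilon^2/q^2)$. Rescaling gives the two lower bounds.

For the upper bound, take $G_1$ with $F(G_1)\le1$ and $G_2$ with diagonal at most one. Set
$$G^{-1}=(2q^2/\varepsilon^2)\,G_1^{-1}+G_2^{-1}. \tag{8}$$
Then $G\preceq G_2$ and $G\preceq\varepsilon^2G_1/(2q^2)$. Properties 2 and 3 show that $G$ is feasible. Its error is at most the corresponding sum of errors. ∎

**Corollary 5.1.** Let $Q$ have ones on the diagonal and $1-\beta$ everywhere below it. As observed by Anonymous (2027), the identity $e_t=e_{t-1}-(1-\beta)n_t$ gives $(Qn)_t=\xi_t+e_0$. Hence $G=G^0/\sigma^2$ with
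$$G^0=Q^\top(\mathrm{Id}+\kappa\mathbf 1\mathbf 1^\top)^{-1}Q .$$
Since $G^0\preceq Q^\top Q$, we have $G^0_{ii}\le T$ and $F(G^0)\le T^3$. With $qT\ge1$, sufficiency follows from Property 3 and Theorem 4.2(a).

The middle factor of $G^0$ dominates the projection onto $\mathbf 1^\perp$, and $(Q\mathbf 1)_t=1+(1-\beta)(t-1)$. Since $T\ge2$,
$$F(G^0)\ge\mathbf 1^\top G^0\mathbf 1\ge(1-\beta)^2\,\frac{T(T^2-1)}{12}\ge\frac{(1-\beta)^2T^3}{16}.$$
Theorem 4.2(b) gives necessity. ∎

**Corollary 5.2.** Let $R$ be the lower triangular Toeplitz square root of the prefix-sum matrix (Fichtenberger et al., 2023). Its entries are $\binom{2j}j4^{-j}\le(j+1)^{-1/2}$, so its rows and columns have squared norm at most $h=1+\ln T$.

Use (8) with $G_1=\mathrm{Id}/T$ and $G_2=R^\top R/h$, and multiply the covariance by $C_0\Lambda$. The defense is private by Theorem 4.2(a). Its noise is $\xi_t+N_t-N_{t-1}$, where $\xi$ is white with variance $\sigma^2=2C_0\Lambda q^2T/\varepsilon^2$. The process $N$ is independent of $\xi$, with $N_0=0$ and $\mathbb E\|N_t\|^2\le C_0\Lambda dh^2$.

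As in the analyses of Koloskova et al. (2023) and of TIDE, put $z_t=w_t+\eta N_{t-1}/B$. Then $z_{t+1}=z_t-\eta(x_t+\xi_t)/B$. Given $N$ and the past, $(x_t+\xi_t)/B$ has mean $\nabla L(w_t)$ and variance at most $\omega=1/B+d\sigma^2/B^2$.

Smoothness, the inequality $-2\langle a,b\rangle\le\|a-b\|^2-\|b\|^2$, and $l\eta\le1/2$ give
$$\mathbb EL(z_{t+1})\le\mathbb EL(z_t)-\frac\eta4\,\mathbb E\|\nabla L(w_t)\|^2+\frac{\eta l^2}2\,\mathbb E\|z_t-w_t\|^2+\frac{l\eta^2\omega}2 .$$
Sum over $t$, use $z_1=w_1$, and divide by $\eta T/4$. ∎
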